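# The price of common probability contents in the level set representation of mixture densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A density can be represented by $J$ of its level sets and by the piecewise uniform density that they define. When $N$ densities are drawn together, Delicado and Vieu (2015) propose using the same probability contents for all of them. We determine the cost of this requirement in $L_1$ distance, in the worst case over compactly supported mixtures of at most $k$ log-concave densities on $\mathbf R^d$, for fixed $k\ge2$ and $d$. Contents adapted to a single density give an error of order $1/J$. The best common contents give
$$\Big(\frac{k-1}{4}+o(1)\Big)\frac{\log\min(N,J)}{J}\qquad\text{as }\min(N,J)\to\infty .$$
In the plane, the lower bound is realized by mixtures of truncated normal densities. The upper bound allows the components to overlap arbitrarily. We also show that the best contents fixed in advance have worst-case error asymptotic to $(k-1)\log J/(4J)$, against $k\log J/(4J)$ for the contents $(2j-1)/(2J)$. For $k=1$, suitable fixed contents retain the order $1/J$.

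*Keywords:* Density level sets, log-concave mixtures, minimax approximation, piecewise uniform density, quantization.

## 1. Introduction

Let $f$ be a compactly supported density on $\mathbf R^d$ and let $\lambda$ denote Lebesgue measure. For $0<\alpha<1$, a level set with probability content $\alpha$ is a set $C_\alpha$ such that, for some height $\gamma_\alpha$,
$$\{f>\gamma_\alpha\}\subseteq C_\alpha\subseteq\{f\ge\gamma_\alpha\},\qquad \int_{C_\alpha}f=\alpha .$$
We take these sets nested, with $C_0=\emptyset$ and $C_1=\{f>0\}$. For $d=2$, a few of them give a standard picture of $f$ (Hyndman 1996).

Delicado and Vieu (2015) asked which contents should be drawn, and gave two answers for a single density. A criterion based on distances between sets leads to the midpoint contents $(2j-1)/(2J)$, whatever the density. A second criterion, their problem (2.4), minimizes the distance from $f$ to the density that is uniform between consecutive contours. Its solution depends on $f$. For $N$ densities they therefore look for one vector of contents minimizing the sum of the $N$ distances, which is their problem (2.7).

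Their asymptotic results concern the estimation of the minimizer, and leave open how small the minimum is. Later work by Delicado and Vieu (2017) and Duong (2025) continues the study of level selection, but we know of no bound on the loss caused by sharing the contents. Three questions arise:

- How accurate is a representation whose contents are adapted to the density?
- How far can the midpoint contents be improved by another rule that ignores the density?
- How does the error grow with the number of densities that must share their contents?

We answer them for the $L_1$ distance and for mixtures of a fixed number of log-concave densities. This class contains the truncated normal mixtures used in the simulations of Delicado and Vieu (2015).

The closest earlier results belong to scalar quantization. The rate $1/J$ and the square-root allocation of levels for absolute error are classical (Bennett 1948, Graf and Luschgy 2000). Quantization with prescribed cell probabilities is studied by Xu and Berger (2019), Bencheikh and Jourdain (2022) and Xu (2026). The first two papers show, in particular, that equal probabilities and an exponential tail lead to an error of order $(\log J)/J$. These results concern one given distribution, for which the logarithm can be removed by changing the probabilities. Here we show that no change removes it for all members of a suitable family of mixtures. We also use tail estimates for $-\log f(X)$ under log-concavity. These are standard (Klartag and Milman 2005, Fradelizi et al. 2016), and we prove the elementary versions that we need.

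Section 2 treats a single density and Section 3 treats several. Section 4 contains concluding remarks. All proofs are collected in Appendix A.

## 2. Level sets for a single density

Let $\Theta_J$ be the set of vectors $\theta=(\alpha_1,\dots,\alpha_J)$ with $0=\alpha_0\le\alpha_1\le\dots\le\alpha_J\le\alpha_{J+1}=1$. The sets $A_j=C_{\alpha_{j+1}}\setminus C_{\alpha_j}$ will be called *rings*, and rings of probability zero are ignored. The representation of $f$ and its error are
$$g_{f,\theta}=\sum_{j=0}^J\frac{\alpha_{j+1}-\alpha_j}{\lambda(A_j)}\,I_{A_j},\qquad E(f,\theta)=\int|f-g_{f,\theta}| .$$
If $f$ has flat parts, the error does not depend on how they are divided between rings; see (A.1).

We write $\mathcal M_k$ for the class of compactly supported densities on $\mathbf R^d$ that are mixtures of at most $k$ log-concave densities. Throughout, $d\ge1$ and $k$ are fixed. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line.

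### 2.1. Contents adapted to the density

The first result is the benchmark for the other two.

**Theorem 1.** *For every $k\ge1$ and $J\ge1$,*
$$\frac1{16(J+1)}\le\sup_{f\in\mathcal M_k}\ \inf_{\theta\in\Theta_J}E(f,\theta)\le\frac CJ .$$
*For $k=1$, the contents $\alpha_j=1-(1-j/(J+1))^2$ give $E(f,\theta)\le C/J$ for all $f\in\mathcal M_1$.*

For log-concave densities, then, adapting the contents improves the worst case by at most a constant factor.

### 2.2. Contents fixed in advance

A second component changes this conclusion. Let $\theta^{\rm mid}$ be the vector with coordinates $(2j-1)/(2J)$.

**Theorem 2.** *As $J\to\infty$, for every fixed $k\ge2$,*
$$\inf_{\theta\in\Theta_J}\ \sup_{f\in\mathcal M_k}E(f,\theta)=\Big(\frac{k-1}4+o(1)\Big)\frac{\log J}J, \tag{2.1}$$
*and for every fixed $k\ge1$,*
$$\sup_{f\in\mathcal M_k}E(f,\theta^{\rm mid})=\Big(\frac k4+o(1)\Big)\frac{\log J}J. \tag{2.2}$$

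The midpoint contents were derived from a different criterion. Even so, for $k\ge2$ no fixed rule improves their worst case by more than the asymptotic factor $k/(k-1)$.

The constants have a simple interpretation. The tail of each component can cost $\log J/(4J)$ unless contents accumulate where that tail ends. The last tail ends at content $1$, so a fixed rule can provide for it. The other $k-1$ tails end at contents that depend on the mixing weights.

## 3. Common contents for several densities

### 3.1. The worst-case error

The worst-case value of problem (2.7) of Delicado and Vieu (2015), divided by $N$, is
$$W_k(N,J)=\sup_{f^1,\dots,f^N\in\mathcal M_k}\ \inf_{\theta\in\Theta_J}\ \frac1N\sum_{r=1}^NE(f^r,\theta).$$
Here $\theta$ is chosen with full knowledge of the $N$ densities.

**Theorem 3.** *Fix $k\ge2$ and put $n=\min(N,J)$. For all $N,J\ge1$,*
$$c\,\frac{1+\log n}J\le W_k(N,J)\le C\,\frac{1+\log n}J. \tag{3.1}$$
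*Moreover,*
$$W_k(N,J)=\Big(\frac{k-1}4+o(1)\Big)\frac{\log n}J\qquad\text{as }n\to\infty, \tag{3.2}$$
*with no restriction on the relative growth of $N$ and $J$. Both statements remain true if the average over $r$ is replaced by the maximum.*

Thus the price of common contents grows as $\log N$ until $N$ reaches $J$. From then on, knowing the densities gives no first-order advantage over (2.1). The leading constant does not depend on the dimension.

The lower bounds in all three theorems remain valid if $g_{f,\theta}$ is replaced by any function that is constant on each ring.

### 3.2. A least favourable family

Take breakpoints $0=w_0<w_1<\dots<w_q=1$ with $q\le k$, and a number $\xi\in(0,1]$. Let $b_d$ be the volume of the unit ball and put $c_i=(2/\xi)^i$. Define
$$\varphi_i(x)=\frac{w_i-w_{i-1}+\xi}{c_i}\exp\Big(-\frac{b_d|x-x_i|^d}{c_i}\Big) \tag{3.3}$$
on the ball where this expression is at least $\xi/c_i$, and $\varphi_i=0$ elsewhere. Choose the centres $x_i$ so that the balls are disjoint.

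Each $\varphi_i$ is log-concave with integral $w_i-w_{i-1}$, so $f=\sum_i\varphi_i$ belongs to $\mathcal M_k$. For $d=2$ the components are truncated normal densities.

To obtain $N$ densities, take $\xi=1/n$ and let the interior breakpoints of $f^r$ be the nonzero numbers among
$$\frac rN+\frac i{k-1}\pmod 1,\qquad i=0,\dots,k-2. \tag{3.4}$$
By Theorem 1, each $f^r$ has a representation with error at most $C/J$. We shall see that every common $\theta$ has average error asymptotically at least the value in (3.2).

### 3.3. Contents attaining the bound

Write $f\in\mathcal M_k$ as $\varphi_1+\dots+\varphi_k$, where the $\varphi_i$ are nonzero, log-concave and upper semicontinuous. A component may be split into equal parts to obtain exactly $k$. Put $y_i=-\log\max\varphi_i$, and label the components so that $y_1\le\dots\le y_k$.

Let $p_i$ be the density on $(y_i,\infty)$ of the image of $\varphi_i(x)\,dx$ under $-\log\varphi_i$, in the version given by Lemma 5. For $n\ge1$ set
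$$L=1+\log n,\qquad\sigma=\frac{\sqrt L}n,\qquad z_i=\inf\{y\ge y_i+2d:\ p_i(y)\le\sigma\}. \tag{3.5}$$
For an integer $m\ge0$, the *$m$-tail contents* of $f$ are the $km$ numbers
$$\int_{\{f\ge e^{-t_{ij}}\}}f,\qquad t_{ij}=z_i+4\log\frac{m+1}{m+1-j},\qquad 1\le i\le k,\quad 1\le j\le m. \tag{3.6}$$

Fix $0<\varepsilon\le1/10$ and let $J\ge1/\varepsilon$. Given $f^1,\dots,f^N$, put $n=\min(N,J)$ and form $\theta$ from three groups of contents:

1. the points $j/J_1$ for $1\le j<J_1$, where $J_1=\lceil(1-2\varepsilon)J\rceil$;
2. the points $1-\varepsilon^2j/J_2$ for $1\le j\le J_2$, where $J_2=\lfloor\varepsilon J\rfloor$;
3. the $m$-tail contents of every $f^r$, where $m=\lfloor\varepsilon J/(kN)\rfloor$.

This gives at most $J$ contents, and repetitions complete the vector. When $N\ge J$ the third group is empty, so $\theta$ does not depend on the densities. Letting $\varepsilon$ decrease slowly to zero gives the upper bounds in (2.1) and (3.2).

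## 4. Conclusions

For compactly supported mixtures of $k\ge2$ log-concave densities, sharing contents among $N$ densities multiplies the worst-case $L_1$ error by a factor of order $1+\log\min(N,J)$. A nearly uniform grid, with a small share of the levels reserved for tails, is optimal to first order when $N$ and $J$ are both large.

The least favourable densities have components on widely separated scales. A large range of heights is necessary for the effect: if $\log f$ has oscillation $R$ on $\{f>0\}$, Lemma 4 gives $E(f,\theta^{\rm mid})\le R/(2J)$.

Our results concern the $L_1$ distance and representations that are constant on rings. They do not address the other distances considered by Delicado and Vieu (2015), or their criteria based on rank correlation.

## Appendix A. Theoretical issues

### Rings and components

Let $Y=-\log f$. Let $\nu$ be the law of $Y(X)$ for $X\sim f$, and let $Q$ be its left-continuous quantile function. We identify a ring with its interval of contents $I=(\alpha,\alpha')$, so that its probability is the length $|I|$.

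The image under $Y$ of $f(x)\,dx$, restricted to the ring, equals the image of Lebesgue measure on $I$ under $Q$. We call it $\nu_I$. The volume of the ring is $\int_Ie^Q$, and hence
$$E(f,\theta)=\sum_Ie(I),\qquad e(I)=\int_I\Big|1-\frac{e^{Q(u)}}{|I|^{-1}\int_Ie^Q}\Big|\,du. \tag{A.1}$$

The *range* of the ring is the closed interval from $Q(\alpha+)$ to $Q(\alpha'-)$. Its length, possibly infinite, is $\Delta_I$. Different ranges have disjoint interiors, and $\nu_I=\nu$ on the interior of the range.

For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value, and $\|\cdot\|_B$ denotes that mass on $B$. Lebesgue measure on the line is $\lambda_1$.

**Lemma 4.** *Every ring satisfies $e(I)\le|I|\min(2,\Delta_I/2)$. Suppose that $0<\Delta_I\le1$, and let $\kappa_I$ be the $\|\cdot\|$-distance between $\nu_I/|I|$ and the uniform law on the range. Then*
$$e(I)\le|I|\,\Delta_I\big(\tfrac14+\kappa_I+C\Delta_I\big).$$

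*Proof.* Let $Z$ have law $\nu_I/|I|$ and put $V=e^Z/\mathbb Ee^Z$. Then $e(I)=|I|\,\mathbb E|V-1|\le2|I|$.

If $0<\Delta_I<\infty$, then $V$ takes values in an interval $[w,wA]$ with $A=e^{\Delta_I}$. Bounding $|v-1|$ by its chord on this interval gives
$$\mathbb E|V-1|\le\frac{2(1-w)(wA-1)}{w(A-1)}\le2\,\frac{\sqrt A-1}{\sqrt A+1}=2\tanh\frac{\Delta_I}4\le\frac{\Delta_I}2 .$$
If $\Delta_I=0$ the error is zero.

For the second bound, translate $Z$ so that the range is centred at zero. Taylor's formula gives $|V-1-(Z-\mathbb EZ)|\le C\Delta_I^2$. Comparison with the uniform law gives $\mathbb E|Z|\le\Delta_I/4+\kappa_I\Delta_I/2$ and $|\mathbb EZ|\le\kappa_I\Delta_I/2$. Adding these bounds completes the proof. ∎

Now consider one component $\varphi_i$, and place the origin at one of its modes. For a unit vector $\omega$ and $y\ge y_i$, define
$$r_\omega(y)=\max\{r\ge0:\varphi_i(r\omega)\ge e^{-y}\},\qquad v_i(y)=\lambda\{\varphi_i\ge e^{-y}\}.$$
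By log-concavity, $r_\omega$ is concave and nondecreasing. For $y>y_i$ put $q_\omega=r_\omega^{d-1}r_\omega'$, using the right derivative.

**Lemma 5.** *The function $q_\omega(y)/(y-y_i)^{d-1}$ is nonincreasing, and a version of $p_i$ is $p_i(y)=e^{-y}\int q_\omega(y)\,d\omega$. For $y=y_i+s$ with $s\ge1$,*
$$e^{-y}v_i(y)\le s^de^{1-s},\qquad p_i(y)\le d\,s^{d-1}e^{1-s}. \tag{A.2}$$
*For $y\ge y_i+2d$ and $t\ge0$,*
$$p_i(y+t)\le e^{-t/2}p_i(y). \tag{A.3}$$

*Proof.* Both $r_\omega'$ and $r_\omega(y)/(y-y_i)$ are nonnegative and nonincreasing, which proves the first assertion. Polar coordinates give $v_i=d^{-1}\int r_\omega^d\,d\omega$, and the formula for $p_i$ follows.

For $s\ge1$, concavity gives $r_\omega(y_i+s)\le s\,r_\omega(y_i+1)$ and $r_\omega'(y_i+s)\le r_\omega(y_i+s)/s$. Together with $e^{-y_i-1}v_i(y_i+1)\le\int\varphi_i\le1$, these prove (A.2).

Finally, the first assertion gives $p_i(y+t)\le e^{-t}(1+t/s)^{d-1}p_i(y)$. For $s\ge2d$ this implies (A.3). ∎

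Partition $\{f>0\}$ according to which component is largest, breaking ties by index. This decomposes $\nu$ as $\nu_1+\dots+\nu_k$. On the $i$th part we have $\varphi_i\le f\le k\varphi_i$. Therefore $\nu_i$ is carried by $[y_i-\log k,\infty)$, and
$$\nu_i([y,\infty))\le k\int_y^\infty p_i\qquad(y>y_i). \tag{A.4}$$
With (A.2), this gives
$$\nu([y_k+s,\infty))\le Ce^{-s/2}\qquad(s\ge0). \tag{A.5}$$

### Local uniformity

The constant $1/4$ requires $\nu$ to be nearly uniform within most rings. Small values of the other components do not suffice for this, because the rings may be much narrower than the perturbation. The next lemma uses the fact that these components also have small variation along every ray.

**Lemma 6.** *Let $0<\varepsilon\le1/10$, $\delta=\varepsilon^2$, $\tau=\varepsilon^3$ and $B=[a,a+\delta)$. Fix an index $i$ with $a\ge y_i+2d$ and $\rho:=p_i(a)>0$. Put*
$$t_0=\tau e^{-a-\delta}/k,\qquad H=\bigcup_{l\ne i}\{\varphi_l>t_0\}.$$
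*If $p_i(a+\delta)\ge e^{-\varepsilon}\rho$ and $e^{-a}\lambda(H)\le\varepsilon\delta\rho$, then $\|\nu-\rho\lambda_1\|_B\le C\varepsilon\delta\rho$.*

*Proof.* Put
$$b=\sum_{l\ne i}\min(\varphi_l,t_0),\qquad\tilde f=\varphi_i+b,\qquad\rho'=e^a\rho .$$
Let $\mu$ and $\tilde\mu$ be the images of Lebesgue measure under $-\log f$ and $-\log\tilde f$. Since $f=\tilde f$ outside $H$, we have $\|\mu-\tilde\mu\|_B\le2\varepsilon\delta\rho'$. Also $d\nu=e^{-y}d\mu$, and $|e^{a-y}-1|\le\delta$ on $B$. It is therefore enough to prove
$$\|\tilde\mu-\rho'\lambda_1\|_B\le C\varepsilon\delta\rho'. \tag{A.6}$$

*Total mass.* We have $0\le b\le\tau e^{-a-\delta}$. Hence $-\log\tilde f\in B$ implies $-\log\varphi_i\in[a,a+\delta+2\tau)$. Since $p_i$ is nonincreasing there,
$$\tilde\mu(B)\le\int_a^{a+\delta+2\tau}e^yp_i(y)\,dy\le(1+C\varepsilon)\delta\rho'. \tag{A.7}$$

*A lower bound along each ray.* Use polar coordinates about the mode of $\varphi_i$, and put $m_\omega=(1-\delta)q_\omega(a+\delta)$. By Lemma 5 and $a\ge y_i+2d$, we have $q_\omega\ge m_\omega$ on $B$. Moreover,
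$$\int m_\omega\,d\omega=(1-\delta)e^{a+\delta}p_i(a+\delta)\ge(1-C\varepsilon)\rho'. \tag{A.8}$$

Fix $\omega$ with $m_\omega>0$. Then $r_\omega$ is strictly increasing up to $a+\delta$, so $\varphi_i(r_\omega(y)\omega)=e^{-y}$ for $y\in B$. Consequently
$$\Lambda(y):=-\log\tilde f(r_\omega(y)\omega)=y-\beta(y),\qquad\beta(y)=\log\big(1+e^yb(r_\omega(y)\omega)\big).$$
Each $\min(\varphi_l,t_0)$ is unimodal along the ray, so its total variation there is at most $2t_0$. It follows that $0\le\beta\le\tau$ on $B$, and that the total variation of $\beta$ on $B$ is at most $3\tau$.

Let $\psi:\mathbf R\to[0,1]$ be continuous, with support in the interior of $B$. Its primitive $G(y)=\int_{-\infty}^y\psi$ is 1-Lipschitz. For $s<s'$ in $B$ we thus have
$$G(\Lambda(s'))-G(\Lambda(s))\le G(\Lambda(s)+s'-s)-G(\Lambda(s))+|\beta(s')-\beta(s)| .$$
Sum this inequality over a partition that starts at $a$. Let the mesh tend to zero and the last point tend to $a+\delta$.

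The left side telescopes, and its lower limit is at least $\int\psi-\tau$. The function $\psi\circ\Lambda$ is Riemann integrable because $\beta$ has bounded variation. The upper limit of the right side is therefore at most $\int_B\psi\circ\Lambda+3\tau$. We obtain
$$\int_B\psi(\Lambda(y))\,dy\ge\int\psi-4\tau .$$

*Integration over the rays.* The radial volume element is $q_\omega(y)\,dy$. The last inequality and (A.8) give
$$\int\psi\,d\tilde\mu\ge\Big(\int m_\omega\,d\omega\Big)\Big(\int\psi-4\tau\Big)_+\ge\rho'\int\psi-C\varepsilon\delta\rho' .$$
Taking the supremum over $\psi$ shows that the positive part of $\rho'\lambda_1-\tilde\mu$ has mass at most $C\varepsilon\delta\rho'$ on $B$. By (A.7), the negative part satisfies a bound of the same form. This proves (A.6). ∎

### The upper bound

**Proposition 7.** *Let $f\in\mathcal M_k$, $n\ge1$ and $m\ge0$, with $L$ and $\sigma$ as in (3.5). Suppose that $\theta$ includes the $m$-tail contents of $f$, and that every ring has probability at most $h$.*

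*(a) We have $E(f,\theta)\le ChL+C\sigma/(m+1)$.*

*(b) For every $0<\varepsilon\le1/10$ there is $n_0=n_0(\varepsilon,d,k)$ such that, if $n\ge n_0$ and $h\le2/n$, then*
$$E(f,\theta)\le\Big(\frac k4+C\varepsilon\Big)hL+\frac{C\sigma}{m+1}.$$

*(c) In (b), suppose also that $1-\varepsilon^2$ is one of the contents, and that all rings above it have probability at most $2\varepsilon h$. Then $k/4$ can be replaced by $(k-1)/4$.*

*Proof.* Let $K=\bigcup_i[y_i-\log k,z_i]$. By (A.2) and $\sigma\ge1/n$, we have $z_i-y_i\le CL$ for all $n$, and $z_i-y_i\le(1+\varepsilon)L$ for large $n$. In particular $\lambda_1(K)\le CL$.

*Step 1: rings whose range avoids $K$.* Let $y$ belong to such a range and suppose that $y>z_i$. Put $t_{i0}=z_i$. The whole range lies above $z_i$, and no $t_{ij}$ lies in its interior. It is therefore contained in some $[t_{ij},t_{i,j+1}]$ with $j<m$, or in $[t_{im},\infty)$. From (3.6),
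$$t_{i,j+1}-t_{ij}\le\frac{8e^{(t_{ij}-z_i)/4}}{m+1}\quad(j<m),\qquad e^{(t_{im}-z_i)/4}=m+1 .$$
In either case,
$$\min(2,\Delta_I/2)\le\frac{4e^{(y-z_i)/4}}{m+1}.$$

Outside $K$, the measure $\nu_i$ is carried by $(z_i,\infty)$. By (A.3) and (A.4), $\nu_i([z_i+s,\infty))\le2k\sigma e^{-s/2}$ for $s\ge0$. Lemma 4 now bounds the total error of these rings by
$$\frac4{m+1}\sum_i\int_{(z_i,\infty)}e^{(y-z_i)/4}\,d\nu_i(y)\le\frac{16k^2\sigma}{m+1}.$$

*Step 2: the remaining rings.* At most $2k$ ranges meet both $K$ and its complement. Their rings contribute at most $4kh$.

For each ring whose range lies in $K$ and has positive length, set $P(y)=e(I)/(h\Delta_I)$ on the interior of that range. Set $P=0$ elsewhere. The total error of the rings with range in $K$ is $h\int P$, and $P\le1/2$ by Lemma 4. Since $\lambda_1(K)\le CL$, this proves (a).

*Step 3: discarding a short set.* Take $\delta$ and $\tau$ as in Lemma 6. Choose $T=T(\varepsilon,d,k)\ge\log(k/\tau)$ so large that (A.5) gives $\nu([y_k+T,\infty))<\varepsilon^2$. Define
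$$S_i=[y_i-T,\ y_i+(1+\varepsilon)L],\qquad M(y)=\#\{i:y\in S_i\}.$$
Divide the line into blocks $B=[a,a+\delta)$ with $a\in\delta\mathbf Z$.

First discard the blocks whose closure meets some $[y_i-T,y_i+2d]$, or contains one of the points $z_i$, $y_i+(1+\varepsilon)L$ or $y_k+T$. Their total length is bounded in terms of $\varepsilon$, $d$ and $k$.

Next, for each $i$, discard the blocks with closure in $(y_i+2d,z_i)$ for which $p_i(a+\delta)<e^{-\varepsilon}p_i(a)$. On that interval $p_i$ is nonincreasing and lies between $1/n$ and $C$. There are thus at most $(L+C)/\varepsilon$ such blocks, of total length at most $\varepsilon(L+C)$.

For large $n$, the discarded blocks contribute at most $C\varepsilon L$ to $\int P$.

*Step 4: the retained blocks.* We claim that, for large $n$, every retained block satisfies
$$\int_BP\le\Big(\frac14+C\varepsilon\Big)\int_BM. \tag{A.9}$$
We may assume that $B$ meets $K$. Its closure then lies in $(y_i+2d,z_i)$ for some $i$. Thus $B\subset S_i$ and $\rho=p_i(a)>\sigma$. The function $M$ is constant on $B$. If $M\ge2$, then (A.9) follows from $P\le1/2$.

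Suppose that $M=1$, and let $l\ne i$. If $B$ lies to the left of $S_l$, the choice of $T$ gives $\varphi_l\le t_0$ everywhere. If $B$ lies to the right of $S_l$, then $a-y_l>(1+\varepsilon)L$, and (A.2) gives
$$e^{-a}\lambda\{\varphi_l>t_0\}\le C\tau^{-1}L^dn^{-1-\varepsilon}=o(\sigma).$$
For large $n$ all the hypotheses of Lemma 6 hold, so $\|\nu-\rho\lambda_1\|_B\le C\varepsilon\delta\rho$.

Consider the rings whose range $R_I$ is contained in $B$ and has positive length. Normalizing the two measures gives
$$\kappa_I\le\frac{2\,\|\nu_I-\rho\lambda_1|_{R_I}\|}{\rho\Delta_I}.$$
The norms in the numerators sum to at most $\|\nu-\rho\lambda_1\|_B$. Indeed, the interiors of the ranges are disjoint, and the atoms of the $\nu_I$ at any point add up to at most the atom of $\nu$. Hence $\sum_I\Delta_I\kappa_I\le C\varepsilon\delta$. By Lemma 4, these rings contribute at most $(1/4+C\varepsilon)\delta$ to $\int_BP$.

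At most two other ranges have an interior that meets $B$. Each such intersection has $\nu$-measure at most $h$, so its length is at most $h/\rho+C\varepsilon\delta$. For large $n$ we have $h/\rho\le2/\sqrt L\le\varepsilon\delta$. These intersections contribute at most $C\varepsilon\delta$, which proves (A.9).

*Step 5: summation.* Since $\int M=k((1+\varepsilon)L+T)$, Steps 1–4 prove (b).

Under the hypothesis of (c), a ring whose range contains a point $y>y_k+T$ in its interior lies above the content $1-\varepsilon^2$. Lemma 4 then gives $P(y)\le\varepsilon$, so $\int_{y_k+T}^\infty P\le C\varepsilon L$. On the remaining half-line we use (A.9) together with
$$\int_{-\infty}^{y_k+T}M\le(k-1)\big((1+\varepsilon)L+T\big)+2T .$$
This proves (c). ∎

### The lower bound

**Lemma 8.** *Let $f$ be the mixture defined by (3.3), and let $I=(\alpha,\alpha')$ be a ring with $|I|=\ell$. The $L_1$ distance on this ring between $f$ and any constant is at least $\ell^2/16$. If $I\subset(w_{i-1},w_i)$, the distance is at least*
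$$\frac{\ell^2}{4(w_i+\xi-\alpha)}. \tag{A.10}$$

*Proof.* For $t$ between the extreme positive values of $\varphi_i$, direct integration gives
$$\int_{\{\varphi_i\ge t\}}\varphi_i=w_i-w_{i-1}+\xi-c_it .$$
By the choice of $c_i$, every positive value of $\varphi_i$ is at least $\max\varphi_{i+1}$. Therefore
$$e^{Q(u)}=\frac{c_i}{w_i+\xi-u},\qquad w_{i-1}<u<w_i .$$

The distance to a constant $t$ is $\int_I|1-te^{Q(u)}|\,du$. We may assume that $t$ lies between the extreme values of $f$ on the ring, since moving it there reduces the distance. Then $\log t+Q(u)$ changes sign at some point $u_0$ of the closure of $I$.

The function $Q$ has derivative at least $1/2$ between breakpoints, and its jumps are upward. Thus $|\log t+Q(u)|\ge|u-u_0|/2$, which gives $|1-te^{Q(u)}|\ge|u-u_0|/4$.

If $I\subset(w_{i-1},w_i)$, we have more precisely
$$|1-te^{Q(u)}|=\frac{|u-u_0|}{w_i+\xi-u}\ge\frac{|u-u_0|}{w_i+\xi-\alpha}.$$
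Both assertions now follow from $\int_I|u-u_0|\,du\ge\ell^2/4$. ∎

### Proofs of the theorems

**Proof of Theorem 3.** *Upper bounds.* Use the contents of Section 3.3 and put $h=1/J_1$. Then
$$\frac1J\le h\le\frac1{(1-2\varepsilon)J}\le\frac2n .$$
The rings above $1-\varepsilon^2$ have probability at most $\varepsilon^2/J_2\le2\varepsilon h$. Also $m+1\ge\varepsilon J/(kn)$, both when $n=N$ and when $n=J$. Hence
$$\frac\sigma{m+1}\le\frac{k\sqrt L}{\varepsilon J}.$$

Proposition 7(a) with $\varepsilon=1/10$ gives $\max_rE(f^r,\theta)\le CL/J$ for $J\ge10$. For smaller $J$ we use $E\le2$. For $n\ge n_0$, Proposition 7(c) gives
$$\max_rE(f^r,\theta)\le\Big(\frac{k-1}4+C\varepsilon\Big)\frac L{(1-2\varepsilon)J}+\frac{C\sqrt L}{\varepsilon J}. \tag{A.11}$$
Letting $n\to\infty$ and then $\varepsilon\to0$ proves the upper bound in (3.2).

*Lower bounds.* Take the densities defined by (3.3) and (3.4), and any $\theta\in\Theta_J$. Fix $0<\eta<\min(1/2,1/(k-1))$. Call a ring *long* if its probability exceeds $n^{\eta-1}$, and *short* otherwise.

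Suppose first that the long rings have total probability at least $\eta$. By Lemma 8, every $f^r$ has error at least
$$\frac{\eta\,n^{\eta-1}}{16}\ge\frac{\eta\,n^\eta}{16J}.$$
For large $n$ this exceeds $k\log n/J$.

Otherwise, the short rings $I=(\alpha,\alpha')$ with $\alpha\le1-\eta$ have total probability at least $1-2\eta$. Fix one of them and write $\ell=|I|$. Each $f^r$ has at most one breakpoint $w$ in $[\alpha',\alpha+\eta)$. When it has one, the preceding breakpoint is at most $\alpha$, so (A.10) applies with $w_i=w$.

As $r$ varies, the numbers (3.4) form $k-1$ lattices of spacing $1/N$ in $[0,1)$, counted with multiplicity. Compare the sum over each lattice with an integral, and use $1/N\le1/n=\xi$. For large $n$, the average over $r$ of the error on $I$ is at least
$$\frac{(k-1)\ell^2}4\int_{\alpha'+1/N}^{\alpha+\eta}\frac{dw}{w+\xi-\alpha}\ \ge\ \frac{(k-1)\ell^2}4\log\frac\eta{\ell+2/n}\ \ge\ \frac{(k-1)\ell^2}4\Big((1-\eta)\log n-\log\frac3\eta\Big).$$
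By the Cauchy–Schwarz inequality, the sum of $\ell^2$ over these rings is at least $(1-2\eta)^2/(J+1)$. Letting $n\to\infty$ and then $\eta\to0$ proves the lower bound in (3.2).

Finally, Lemma 8 and the Cauchy–Schwarz inequality give an error of at least $1/(16(J+1))$ for every $f^r$ and every $\theta$. This covers bounded $n$ and completes the proof of (3.1).

The upper bounds were proved for the maximum and the lower bounds for the average, so the last assertion also follows. ∎

**Proof of Theorem 2.** When $N=J$, the contents of Section 3.3 do not depend on the densities. Thus (A.11) holds for all $f\in\mathcal M_k$ with the same $\theta$, which gives the upper bound in (2.1). The lower bound holds because the left side of (2.1) is at least $W_k(J,J)$.

For the upper bound in (2.2), apply Proposition 7(b) with $n=J$, $m=0$ and $h=1/J$, and then let $\varepsilon\to0$.

For the lower bound, use (3.3) with $w_i=i/k$ and $\xi=1/J$. Apart from the first and the last, the rings of $\theta^{\rm mid}$ have probability $1/J$. Summing (A.10) over those contained in $(w_{i-1},w_i)$ gives a harmonic sum that is at least $(\log J-C)/(4J)$. There are $k$ such intervals. ∎

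**Proof of Theorem 1.** The lower bound follows from Lemma 8 with $q=1$ and the Cauchy–Schwarz inequality. The upper bound is the case $N=1$ of the upper bound in (3.1), whose proof did not use $k\ge2$.

Now let $k=1$ and $\alpha_j=1-(1-j/(J+1))^2$. The probabilities of the rings are
$$\ell_j=\frac{2(J-j)+1}{(J+1)^2},\qquad0\le j\le J .$$
Put $s_0=0$ and $s_j=Q(\alpha_j)-y_1$ for $1\le j\le J$. By (A.5),
$$0\le s_j\le C+4\log\frac{J+1}{J+1-j},$$
so $\sum_js_j\le CJ$. Lemma 4 and summation by parts give
$$E(f,\theta)\le\frac12\sum_{j=0}^{J-1}\ell_j(s_{j+1}-s_j)+2\ell_J\le\frac{3\sum_{j=1}^Js_j+4}{2(J+1)^2}\le\frac CJ .\qquad∎$$

## References

Bencheikh, O., Jourdain, B., 2022. Approximation rate in Wasserstein distance of probability measures on the real line by deterministic empirical measures. Journal of Approximation Theory 274, 105684.

Bennett, W. R., 1948. Spectra of quantized signals. Bell System Technical Journal 27, 446–472.

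Delicado, P., Vieu, P., 2015. Optimal level sets for bivariate density representation. Journal of Multivariate Analysis, doi:10.1016/j.jmva.2015.04.005.

Delicado, P., Vieu, P., 2017. Choosing the most relevant level sets for depicting a sample of densities. Computational Statistics 32, 1083–1113.

Duong, T., 2025. Interpretable contour level selection for heat maps for gridded data. arXiv:2505.16788.

Fradelizi, M., Madiman, M., Wang, L., 2016. Optimal concentration of information content for log-concave densities. In: High Dimensional Probability VII. Birkhäuser, pp. 45–60.

Graf, S., Luschgy, H., 2000. Foundations of Quantization for Probability Distributions. Lecture Notes in Mathematics 1730. Springer.

Hyndman, R. J., 1996. Computing and graphing highest density regions. The American Statistician 50, 120–126.

Klartag, B., Milman, V. D., 2005. Geometry of log-concave functions and measures. Geometriae Dedicata 112, 169–182.

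Xu, A., 2026. Minimum distortion quantization with specified output distribution. arXiv:2606.10458.

Xu, C., Berger, A., 2019. Best finite constrained approximations of one-dimensional probabilities. Journal of Approximation Theory 244, 1–36.
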